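# Disturbance Attenuation Regulator with Unknown Stage Bounds: Sharp Price and Value of Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case price of not knowing the future disturbance bounds in the finite horizon stage bound disturbance attenuation regulator (StDAR). The plant is linear and known, the state is measured, the cost is quadratic, and each of the $N$ disturbances has its own two-norm bound. The price is the best factor that one policy can guarantee against the minmax cost for all sequences of bounds. In the worst case over plants of all dimensions, it is $(\pi+o(1))\ln N$. A nonlinear policy that receives no bounds and solves one convex optimization per stage attains this factor. If the bounds are announced $p$ stages ahead, $1\le p\le N$, the price is of order $\min\{\ln N,\ln^2(2N/p)\}$. A preview of $N^{0.99}$ stages therefore gives no improvement in order, and we show that it does not even improve the leading constant. The examples with the sharp constant have $2N$ states. A diagonal plant with $O(\log N)$ states already has a price of order $\ln N$.

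## 1 Introduction

The StDAR is a minmax game in which a controller minimizes a quadratic cost against disturbances that satisfy $|w_k|^2\le\alpha_k$ at each stage. Mannini and Rawlings [14] motivate it in part by bounds that vary with operating conditions. Their policy, however, needs all remaining bounds $\alpha_k,\dots,\alpha_{N-1}$ to compute the control at stage $k$ [14, Remark 8 and Algorithm 1]. Future operating conditions are often unknown. We ask how far this requirement can be removed.

Earlier work treats other kinds of missing information. Sabag et al. [16] compared causal control with control that knows the disturbance sequence, and reduced the comparison to a Nehari problem. Didier, Sieber, and Zeilinger [5] treated known pointwise bounds and obtained a $2/\pi$ guarantee for a semidefinite design of linear policies. Liu and Seiler [13] studied preview of the disturbance values. Xu [17] obtained sharp additive regret bounds against general policy classes for Lipschitz costs. To our knowledge, no earlier work determines the price of unknown stage bounds or the value of previewing them.

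For plants satisfying the assumptions of [14], we establish:

- a worst-case lower bound $(\pi-o(1))\ln N$ for all causal policies, linear or not, whose preview $p$ satisfies $\ln(N/p)/\sqrt{\ln N}\to\infty$
- a policy that attains this factor on every plant without any information about the bounds
- the order of the worst-case price for every preview length

Several ingredients are borrowed. The factor $\pi/2$ comes from the Gaussian rounding of Nesterov [15] and from Grothendieck's Gaussian example (see [1]). The Hilbert matrix and the dyadic splitting of a triangular matrix are used as in Kwapień and Pełczyński [11], and the lower bound combines the former with Shannon's random coding idea. Juditsky and Nemirovski [10] showed that norms aggregated from $N$ Euclidean blocks can be smoothed at a cost $O(\ln N)$; see Dümbgen et al. [6] for constants in the maximum norm case. Our penalty is an explicit dual version of such a smoothing, with leading constant 2. The policy uses it in the manner of worst-case certainty equivalence [3] and of potential methods in online learning [7].

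Section 2 sets up the problem. Section 3 states the bounds and the policy, Section 4 gives two examples, and Section 5 summarizes. The appendix collects the classical results used and contains the full proofs.

*Notation:* $|\cdot|$ denotes the Euclidean norm of a vector and the induced norm of a matrix, and a prime denotes transposition. A sequence $\mathbf w=(w_0,\dots,w_{N-1})$ is identified with its stacked vector. $\mathcal R(M)$ and $M^\dagger$ are the range and pseudoinverse of $M$. An absolute constant depends on no problem data.

## 2 StDAR Set Up

Consider the system, constraint set, and objective
$$x^+=Ax+Bu+Gw,\qquad \mathbb W(\alpha)=\{\mathbf w: |w_k|^2\le\alpha_k,\ 0\le k<N\},$$
$$V(x_0,\mathbf u,\mathbf w)=\sum_{k=0}^{N-1}(x_k'Qx_k+u_k'Ru_k)+x_N'P_fx_N,$$
with $N\ge2$, $\alpha_k>0$, and $R\succ0$. We omit the normalization of [14], which cancels from every ratio below, and adopt its four assumptions.

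**Assumption 1.** (i) $(A,B)$ is stabilizable and $(A,Q)$ is detectable. (ii) $\mathcal R(G)\subseteq\mathcal R(B)$. (iii) $G'P_fG\ne0$. (iv) $Q\succ0$ and $P_f\succ0$.

With known bounds, the optimal cost is
$$V^*(x_0;\alpha)=\min_{u_0}\max_{w_0}\cdots\min_{u_{N-1}}\max_{w_{N-1}}V(x_0,\mathbf u,\mathbf w),\qquad \mathbf w\in\mathbb W(\alpha).$$
This is the least worst-case cost over all causal policies. It is positive by (iii).

For $0\le p\le N$, a *policy with preview $p$* is any rule $\kappa$ that determines $u_k$ from $x_0$, the disturbances $w_j$ with $j<k$, and the bounds $\alpha_j$ with $j<k+p$. The *price* is
$$\rho(N,p)=\sup_{\text{plants}}\ \inf_\kappa\ \sup_{x_0,\alpha}\ \sup_{\mathbf w\in\mathbb W(\alpha)}\frac{V(x_0,\mathbf u^\kappa,\mathbf w)}{V^*(x_0;\alpha)}.$$
The first supremum ranges over all $(A,B,G,Q,R,P_f)$, of any dimensions, that satisfy Assumption 1. Clearly $\rho\ge1$.

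**Remark 2 (State feedback).** The measured states reveal $G^\dagger Gw_j$. This vector has the same effect as $w_j$ and no larger norm. All guarantees below therefore hold when only the states are measured.

### 2.1 Prediction Form

Starting from $P_N=P_f$, define the LQR quantities
$$S_k=R+B'P_{k+1}B,\qquad K_k=-S_k^{-1}B'P_{k+1}A,\qquad P_k=Q+A'P_{k+1}(A+BK_k).$$
Define the block upper triangular matrix $H$, with block rows $H_k$, by
$$H_k\mathbf w=-S_k^{-1/2}B'\eta_k,\qquad \eta_k=P_{k+1}Gw_k+(A+BK_{k+1})'\eta_{k+1},$$
where the last term is absent for $k=N-1$. Let $V^{\rm nc}(x_0,\mathbf w)=\min_{\mathbf u}V(x_0,\mathbf u,\mathbf w)$ be the noncausal optimal cost. The following identity is standard [8, 16].

**Lemma 3 (Prediction form).** *Let $Q,P_f\succeq0$, $R\succ0$, and $v_k=S_k^{1/2}(u_k-K_kx_k)$. Then*
$$V(x_0,\mathbf u,\mathbf w)=V^{\rm nc}(x_0,\mathbf w)+|\mathbf v-H\mathbf w|^2.\tag{1}$$

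Choosing $u_k$ causally is equivalent to choosing $v_k$ causally. The controller's task is thus to predict $H_k\mathbf w$, which depends on $w_k,\dots,w_{N-1}$.

The *corner* $\Gamma_t$ is obtained from $H$ by keeping the blocks $(k,j)$ with $k\le t\le j$ and setting the others to zero. Define the multiplier set and its value by
$$\Lambda=\Big\{\lambda\in\mathbb R_{\ge0}^N:\ |\Gamma_t\mathbf w|^2\le\sum_j\lambda_j|w_j|^2\ \text{ for all }t,\mathbf w\Big\},\qquad U(\alpha)=\min_{\lambda\in\Lambda}\sum_j\alpha_j\lambda_j.$$

## 3 StDAR with Limited Preview

### 3.1 Worst-case Price

**Proposition 4 (Price of limited preview).** *The worst-case price over plants satisfying Assumption 1 has the following properties.*

1. *As $N\to\infty$,*
$$\rho(N,0)=(\pi+o(1))\ln N.$$
*The same formula holds for $\rho(N,p)$ whenever $p=p(N)\ge1$ satisfies $\ln(N/p)/\sqrt{\ln N}\to\infty$.*

2. *There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $1\le p\le N$,*
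$$c\min\{\ln N,\ln^2(2N/p)\}\le\rho(N,p)\le C\min\{\ln N,\ln^2(2N/p)\}.$$

In particular, the worst-case price stays bounded exactly when the preview covers a fixed fraction of the horizon. Proposition 4 follows from the next three propositions.

### 3.2 Lower Bound

**Proposition 5 (Lower bound).** *Let $T,M\ge2$ and $d\ge1$ be integers with $T(p+dM)\le N$, and let $L=\sum_{i=1}^T1/i$. Let $\mu$ and $\nu$ be the mean and standard deviation of the maximum of $M$ independent standard normal variables. Then*
$$\sqrt{\rho(N,p)}\ \ge\ \frac{(L-1)\mu}{\pi\mu+L\big(\sqrt{2/\pi}+\nu+2/\sqrt d\big)}.\tag{2}$$
*The examples have $x_0=0$, nilpotent $A$, $2N$ states, two controls, and a scalar disturbance.*

**Proof sketch.** At the start of each of $T$ periods, the controller must commit to one coordinate of a prediction. Each coordinate has a hidden sign. In every group of $M$ stages, the bounds activate the one stage whose effect on the terminal cost is best aligned with these signs. This selection creates a bias $\mu\approx\sqrt{2\ln M}$ that a controller with limited preview cannot anticipate. The bias has the form of a triangular Hilbert matrix. A controller that knows the bounds completes it causally to a full Hilbert matrix, whose norm is only $\pi$. The full proof is in Section 6.1.

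For a given example, the sequences $\alpha$ in the proof are rearrangements of one another. Knowing their peak or their sum does not help the controller.

### 3.3 Policy and Implementation

Let $\gamma_j$ be the squared norm of block column $j$ of $H$. Set $r=\sqrt{\ln N}$ and $\underline\tau=1/((r+1)N)$, and define
$$\mathcal T=\{\tau\in[\underline\tau,1]^N:(\gamma_j/\tau_j)_j\in\Lambda\},\qquad f(s)=\Big(2+\frac1r\Big)\frac{2+r+\ln(s/\underline\tau)}{s}.$$
Given the past predictions and disturbances at stage $k$, define
$$F_k(\mathbf z,\tau)=\sum_{i<k}|v_i-H_i\mathbf z|^2-\sum_{j=0}^{N-1}\gamma_jf(\tau_j)|z_j|^2,$$
$$\mathcal D_k=\{(\mathbf z,\tau):\ z_j=w_j\text{ for }j<k,\ \ \tau\in\mathcal T\}.$$

**Algorithm 1 (Policy without stage bounds).** For $k=0,\dots,N-1$:

1. Find a maximizer $(\mathbf z^*,\tau^*)$ of $F_k$ on $\mathcal D_k$.
2. Set $v_k=H_k\mathbf z^*$ and apply $u_k=K_kx_k+S_k^{-1/2}v_k$.
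3. Record $w_k$.

**Proposition 6 (Policy without stage bounds).** *Let $Q,P_f\succeq0$ and $R\succ0$, and define*
$$C_N=\Big(1+\frac1r\Big)\Big(2+\frac1r\Big)\big(2+r+\ln((r+1)N)\big)=2\ln N+O(\sqrt{\ln N}).$$

1. *Step 1 maximizes a concave function on a convex set, and a maximizer exists.*
2. *For every $x_0$, every $\mathbf w$, and every $\lambda\in\Lambda$, Algorithm 1 gives*
$$V(x_0,\mathbf u,\mathbf w)\le V^{\rm nc}(x_0,\mathbf w)+C_N\sum_j\lambda_j|w_j|^2.$$
3. *For every $x_0$, every $\alpha$, and every $\mathbf w\in\mathbb W(\alpha)$, it gives*
$$V(x_0,\mathbf u,\mathbf w)\le\Big(1+\frac\pi2C_N\Big)V^*(x_0;\alpha).$$

**Proof sketch.** The penalty has enough curvature to dominate every corner. Hence $F_{k+1}$ is concave on $\mathcal D_k$, and step 2 makes $(\mathbf z^*,\tau^*)$ its maximizer as well. The optimal value therefore never increases from its initial value zero. A rounding argument relates the multipliers to $V^*$. The full proof is in Section 6.1.

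**Proposition 7 (Policy with long preview).** *Let $Q,P_f\succeq0$, $R\succ0$, and $1\le p\le N$. There is a policy with preview $p$ such that, for every $x_0$, $\alpha$, and $\mathbf w\in\mathbb W(\alpha)$,*
$$V(x_0,\mathbf u,\mathbf w)\le\Big(1+\frac\pi2\big(1+\lceil\log_2(N/p)\rceil\big)^2\Big)V^*(x_0;\alpha).$$

**Proof sketch.** The policy treats each interval of $p$ stages separately. The interactions that it ignores split into $\lceil\log_2(N/p)\rceil$ layers, each controlled by the corners. The full proof is in Section 6.1.

## 4 Examples

### 4.1 A Diagonal Plant

The examples of Proposition 5 store the whole input history. A logarithmic price also occurs for a few weakly unstable modes driven by one disturbance. For integers $n,p\ge1$, let $T_\ell=4^\ell p$ and $a_\ell=e^{1/T_\ell}$, and take
$$A=\operatorname{diag}(a_1,\dots,a_n),\quad B=R=I,\quad G_\ell=\big(2^\ell(a_\ell^2-1)\big)^{-1/2},\quad Q=\delta I,\quad P_f=A^2-I.\tag{3}$$
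Assumption 1 holds for every $\delta>0$.

**Proposition 8 (Diagonal plant).** *There is an absolute constant $c>0$ with the following property. Let $N\ge4^np$ and $x_0=0$, and let $\delta>0$ be small enough, depending on $N,n,p$. Every policy with preview $p$ for the plant (3) has $V\ge cn\,V^*(0;\alpha)$ for some $\alpha$ and some $\mathbf w\in\mathbb W(\alpha)$.*

With $p=1$ and $n=\lfloor\log_4N\rfloor$, the price is of order $\ln N$. The proof places unit pulses on a random Cantor set of stages.

### 4.2 Game Value vs Multiplier Value

Proposition 7 of [14] identifies $V^*$ with the value of a multiplier optimization. We do not use this identification, because the multiplier value can be strictly larger.

To see this, take $N=3$ and $x_0=0$ in the plant (5) below. Omit the term $y$, and let the columns of $Y$ be three planar unit vectors at angles of $120^\circ$. Zero control gives $V^*\le4+O(\delta)$ for $\alpha=(1,1,1)$. Any feasible multipliers of [14] yield a policy with $V\le\sum_j\lambda_jw_j^2$ for all $\mathbf w$. By (6), this forces $Y'Y\preceq(1+3\delta/2)\operatorname{diag}(\lambda)$. Taking the trace against $Y'Y$ shows that the multiplier value $\sum_j\lambda_j$ is at least $9/(2+3\delta)$, which tends to $9/2$.

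Our benchmark throughout is the game value itself.

## 5 Summary

In the worst case over plants, not knowing the stage bounds multiplies the StDAR cost by $(\pi+o(1))\ln N$. One convex optimization per stage attains this factor. Preview of the bounds lowers its order only when $\ln(N/p)=o(\sqrt{\ln N})$.

The lower bounds use plants and weights that depend on the horizon, and they assert no growth for a fixed plant. We have not determined the sharp dependence on the state dimension, or the leading constant when $\ln(N/p)=O(\sqrt{\ln N})$.

## 6 Appendix

We use three classical results without proof.

**Theorem 9 (Arveson's distance formula [2]).** *The distance in the induced norm from a finite block matrix to the strictly block lower triangular matrices is the largest norm of its corners.*

Applied to $H$ with rescaled columns, this gives for each $\lambda\in\Lambda$ a causal linear predictor with $|\mathbf v-H\mathbf w|^2\le\sum_j\lambda_j|w_j|^2$. Columns with $\lambda_j=0$ vanish and need no rescaling.

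**Theorem 10 (Hilbert's inequalities [9]).** *The matrix with entries $1/(i+j)$, $i,j\ge1$, has norm at most $\pi$. So does the matrix indexed by the integers with entries $1/(j-i)$ off the diagonal and zero on it.*

**Theorem 11 (Probabilistic estimates).**

1. *[4, 12] The quantities in Proposition 5 satisfy $\nu\le1$. As $M\to\infty$, $\nu\to0$ and $\mu/\sqrt{2\ln M}\to1$.*
2. *(Symmetrization and contraction [12, Chs. 4 and 6].) Independent square integrable random vectors $\xi_i$ satisfy*
$$\mathbb E\max_{|z|\le1}\sum_i|z'\xi_i|\le\max_{|z|\le1}\sum_i\mathbb E|z'\xi_i|+2\Big(\sum_i\mathbb E|\xi_i|^2\Big)^{1/2}.$$

The next lemma applies Nesterov's rounding [15] in a way that respects causality.

**Lemma 12 (Rounding).** *Let $Q,P_f\succeq0$ and $R\succ0$. Then $U(\alpha)\le\frac\pi2V^*(x_0;\alpha)$ for all $x_0$ and $\alpha$.*

**Proof.** The semidefinite program defining $U=U(\alpha)$ is strictly feasible and bounded below. By duality, there are $X_t\succeq0$ with
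$$\sum_t\operatorname{tr}(\Gamma_tX_t\Gamma_t')=U,\qquad \sum_t\operatorname{tr}(X_t)_{jj}\le\alpha_j\quad\text{for all }j.$$
Setting the block rows and columns of $X_t$ before stage $t$ to zero preserves these properties. We assume that this has been done.

Take independent vectors $\mathbf g^t\sim\mathcal N(0,X_t)$ and let $\mathbf g=\sum_t\mathbf g^t$. Form $\mathbf w$ by replacing each scalar coordinate of $\mathbf g$ with its sign times its standard deviation. Then $\mathbf w$ takes finitely many values, all in $\mathbb W(\alpha)$. Gaussian regression gives
$$\mathbb E[\mathbf w(\mathbf g^t)']=\sqrt{2/\pi}\,X_t.$$

Fix any causal policy. Its prediction $v_k$ depends only on $\mathbf g^0,\dots,\mathbf g^{k-1}$, so it is independent of the centered vector $z_k=H_k\sum_{t\ge k}\mathbf g^t$. Consequently
$$\mathbb E|\mathbf z|^2=\sum_t\sum_{k\le t}\operatorname{tr}(H_kX_tH_k')=U,\qquad \mathbb E\,\mathbf z'(H\mathbf w-\mathbf v)=\sqrt{2/\pi}\,U.$$
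The Cauchy–Schwarz inequality gives $\mathbb E|H\mathbf w-\mathbf v|^2\ge2U/\pi$. The claim follows from (1) and $V^{\rm nc}\ge0$. ∎

**Lemma 13 (Curvature).** *For $s\ge\underline\tau$, the second derivative of $(z,s)\mapsto f(s)|z|^2$ in any direction $(h,\theta)$ is at least $2|h|^2/s$.*

**Proof.** Put $c=2+1/r$ and $b=2+r+\ln(s/\underline\tau)\ge2+r$. With dots denoting derivatives,
$$f=\frac{cb}s,\qquad \dot f=\frac{c(1-b)}{s^2},\qquad \ddot f=\frac{c(2b-3)}{s^3}>0.$$
Completing the square in $\theta z$ bounds the second derivative:
$$2f|h|^2+4\dot f\theta z'h+\ddot f\theta^2|z|^2\ \ge\ 2\Big(f-\frac{2\dot f^2}{\ddot f}\Big)|h|^2=\frac{2c}s\,\frac{b-2}{2b-3}\,|h|^2.$$
Finally, $(b-2)/(2b-3)\ge r/(2r+1)=1/c$. ∎

### 6.1 Proofs of Main Results

**Proof of Lemma 3.** Fix $\mathbf w$. By backward induction, the optimal cost to go is $W_k(x)=x'P_kx+2x'q_k+\text{const}$, with $q_N=0$ and $q_k=(A+BK_k)'\eta_k$. The function minimized at stage $k$ has Hessian $2S_k$ in $u$ and minimizer $K_kx-S_k^{-1}B'\eta_k$. Hence
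$$x_k'Qx_k+u_k'Ru_k+W_{k+1}(x_{k+1})-W_k(x_k)=|v_k-H_k\mathbf w|^2.$$
Summing over $k$ gives (1). ∎

**Proof of Proposition 5.**

**First step: the plant.** Period $t\in\{1,\dots,T\}$ starts at stage $k_t=(t-1)(p+dM)$. It consists of $p$ idle stages followed by $d$ groups of $M$ stages. Any stages after period $T$ are idle. For $1\le i,t\le T$, define
$$h_{it}=\begin{cases}1/(t-i+1)&i\le t\\0&i>t\end{cases}\qquad s_t=\sum_ih_{it},\qquad \Sigma_t=s_t\operatorname{diag}(h_{1t},\dots,h_{Tt}).$$
All row and column sums of $(h_{it})$ are at most $L$, and $\sum_ts_t=(T+1)L-T$. Thus
$$\sum_ts_t\ge T(L-1),\qquad \operatorname{tr}\Sigma_t\le L^2,\qquad \sum_t\Sigma_t\preceq L^2I.\tag{4}$$

Draw a $T\times N$ matrix $Y$ with independent columns $Y_j$. At idle stages $Y_j=0$, and in the groups of period $t$, $Y_j\sim\mathcal N(0,\Sigma_t)$. Each realization of $Y$ defines a plant, which is known to the controller, as follows.

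Let $J$ be the $N\times N$ lower shift and $e_1$ the first unit vector. Write $u_k=(a_k,b_k)\in\mathbb R^2$, take $x_0=0$, and for $0<\delta<1$ set
$$\begin{gathered}A=\begin{bmatrix}J&0\\0&J\end{bmatrix},\qquad B=\begin{bmatrix}e_1&0\\0&e_1\end{bmatrix},\qquad G=\begin{bmatrix}0\\e_1\end{bmatrix},\\ Q=\delta I,\qquad R=\operatorname{diag}(\delta,1/\delta),\qquad P_f=E'E+\delta I.\end{gathered}\tag{5}$$
The terminal state lists all the numbers $a_k$ and $b_k+w_k$. We may therefore define $E$ by
$$Ex_N=y+Y(\mathbf b+\mathbf w),\qquad y=(a_{k_1},\dots,a_{k_T}).$$
Assumption 1 holds. Since $V\ge|Ex_N|^2+|\mathbf b|^2/\delta$, the triangle and Cauchy–Schwarz inequalities give
$$|y+Y\mathbf w|^2\le(1+\delta|Y|^2)\,V.\tag{6}$$

**Second step: the bounds.** Let $\varepsilon$ be uniform on $\{-1,1\}^T$ and independent of $Y$. In each group, call the stage $j$ that maximizes $\varepsilon'Y_j$ *active*, taking the first in case of ties. Let $\alpha^\varepsilon$ equal 1 at active stages and $\delta$ elsewhere. Let $\mathbf w^\varepsilon\in\mathbb W(\alpha^\varepsilon)$ equal 1 at active stages and 0 elsewhere.

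We determine the law of the active columns for fixed $\varepsilon$. Put $\zeta_t=(\varepsilon_ih_{it})_i$. For a stage $j$ in a group of period $t$, the variable $Z_j=\varepsilon'Y_j/s_t$ is standard normal, and
$$Y_j=Z_j\zeta_t+Y_j^\perp,\qquad Y_j^\perp\sim\mathcal N(0,\Sigma_t-\zeta_t\zeta_t'),$$
with $Y_j^\perp$ independent of $Z_j$. The selection uses only the $Z_j$. Hence the active column of group $g$ in period $t$ is
$$\mu\zeta_t+\xi_{tg},\qquad \xi_{tg}=(Z^{\max}_{tg}-\mu)\zeta_t+Y^\perp_{tg}.$$
Here $Z_{tg}^{\max}$ is a maximum of $M$ independent standard normal variables, and $Y_{tg}^\perp$ is independent of it with the Gaussian law above. The $\xi_{tg}$ are independent and centered. Since $\zeta_t\zeta_t'\preceq\Sigma_t$ and $\nu\le1$,
$$\mathbb E|z'\xi_{tg}|\le\big(\sqrt{2/\pi}+\nu\big)\sqrt{z'\Sigma_tz},\qquad \mathbb E|\xi_{tg}|^2\le L^2.$$
Define
$$\Delta=\max_{|\omega_{tg}|\le1}\Big|\sum_{t,g}\omega_{tg}\xi_{tg}\Big|=\max_{|z|\le1}\sum_{t,g}|z'\xi_{tg}|.$$
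By (4), $\sum_t\sqrt{z'\Sigma_tz}\le L\sqrt T$ for $|z|\le1$. Theorem 11 and (4) now give
$$\mathbb E\Delta\le dL\sqrt T\Big(\sqrt{2/\pi}+\nu+\frac2{\sqrt d}\Big),\qquad \mathbb E\,\varepsilon'Y\mathbf w^\varepsilon=d\mu\sum_ts_t\ge d\mu T(L-1).\tag{7}$$

**Third step: known bounds.** Fix $Y$ and $\varepsilon$. For $\mathbf w\in\mathbb W(\alpha^\varepsilon)$, let $\bar w_t$ be the sum of the disturbances at the active stages of period $t$, so that $|\bar w_t|\le d$. Consider the causal policy
$$y_i=\mu\varepsilon_i\sum_{t\le i-2}\frac{\bar w_t}{t-i+1},$$
with all other controls zero. The inactive stages contribute $O(\sqrt\delta)$, so
$$(y+Y\mathbf w)_i=\mu\varepsilon_i\sum_{t\ne i-1}\frac{\bar w_t}{t-i+1}+\Big(\sum_{t,g}\omega_{tg}\xi_{tg}\Big)_i+O(\sqrt\delta),$$
where the $\omega_{tg}$ are the active disturbances. By Theorem 10, the vector formed by the first terms has norm at most $\pi\mu d\sqrt T$. The remaining terms of the cost are $O(\delta)$, uniformly in $\mathbf w$. Therefore
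$$\limsup_{\delta\to0}\sqrt{V^*(0;\alpha^\varepsilon)}\le\pi\mu d\sqrt T+\Delta.\tag{8}$$

**Fourth step: limited preview.** Fix $Y$ and $\hat\rho>\rho(N,p)$. For each $\delta$, some policy with preview $p$ guarantees the factor $\hat\rho$ on the plant (5). Run it on $(\alpha^\varepsilon,\mathbf w^\varepsilon)$.

The columns of period $t$ vanish in all coordinates $i>t$. The active stages of that period thus depend only on $\varepsilon_1,\dots,\varepsilon_t$. At stage $k_i$, the preview covers only idle stages. Hence $y_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$, and $\mathbb E_\varepsilon\,\varepsilon'y=0$. Using (6),
$$\frac{\mathbb E_\varepsilon\,\varepsilon'Y\mathbf w^\varepsilon}{\sqrt T}\le\mathbb E_\varepsilon|y+Y\mathbf w^\varepsilon|\le\sqrt{\hat\rho(1+\delta|Y|^2)}\ \mathbb E_\varepsilon\sqrt{V^*(0;\alpha^\varepsilon)}.$$
These expectations are finite sums, and the left side does not depend on $\delta$. Let $\delta\to0$, apply (8), and then average over $Y$. By (7),
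$$d\mu\sqrt T(L-1)\le\sqrt{\hat\rho}\;d\sqrt T\Big(\pi\mu+L\big(\sqrt{2/\pi}+\nu+2/\sqrt d\big)\Big).$$
Letting $\hat\rho$ decrease to $\rho(N,p)$ proves (2). ∎

**Proof of Proposition 6.**

**First step: the domain.** Let $\Gamma_{tj}$ denote block column $j$ of $\Gamma_t$. For $\tau>0$, the condition $(\gamma_j/\tau_j)_j\in\Lambda$ is equivalent to the linear matrix inequalities
$$\sum_{j:\gamma_j>0}\frac{\tau_j}{\gamma_j}\Gamma_{tj}\Gamma_{tj}'\preceq I,\qquad 0\le t<N.\tag{9}$$
Thus $\mathcal T$ is compact and convex. It contains $(1/N,\dots,1/N)$ because $|\Gamma_{tj}|^2\le\gamma_j$.

**Second step: concavity and existence.** A direction $(\mathbf h,\theta)$ within $\mathcal D_k$ has $h_j=0$ for $j<k$, so $\sum_{i\le k}|H_i\mathbf h|^2=|\Gamma_k\mathbf h|^2$. By Lemma 13, the second derivatives of both $F_k$ and $F_{k+1}$ in this direction are at most
$$2|\Gamma_k\mathbf h|^2-2\sum_j\frac{\gamma_j}{\tau_j}|h_j|^2\le0.$$
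Both functions are therefore concave on $\mathcal D_k$, whatever the value of $v_k$.

Since $f(s)\ge2/s$ and $\tau_j\le1$, the same corner inequality bounds the quadratic part of $F_k$ in $(z_j)_{j\ge k}$ above by $-\sum_{j\ge k}\gamma_j|z_j|^2$. The function does not depend on the $z_j$ with $\gamma_j=0$, and $\mathcal T$ is compact. A maximizer therefore exists, which proves item 1.

**Third step: monotonicity.** The difference $F_{k+1}-F_k=|v_k-H_k\mathbf z|^2$ vanishes at $(\mathbf z^*,\tau^*)$, together with its gradient. The first-order optimality condition for $F_k$ on $\mathcal D_k$ thus holds for $F_{k+1}$ at the same point. By concavity and $\mathcal D_{k+1}\subseteq\mathcal D_k$,
$$\max_{\mathcal D_{k+1}}F_{k+1}\le\max_{\mathcal D_k}F_{k+1}=\max_{\mathcal D_k}F_k.$$
Since $\max_{\mathcal D_0}F_0=0$, we obtain
$$|\mathbf v-H\mathbf w|^2\le\sum_j\gamma_jf(\tau_j)|w_j|^2\qquad\text{for all }\tau\in\mathcal T.\tag{10}$$

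**Fourth step: comparison.** Let $\lambda\in\Lambda$. Testing the corner $\Gamma_j$ on sequences supported at stage $j$ gives $\lambda_j\ge\gamma_j$. Set $\sigma_j=\gamma_j/\lambda_j$ if $\gamma_j>0$, and $\sigma_j=1$ otherwise. Then $\sigma\in(0,1]^N$ satisfies (9). By convexity,
$$\tau_j=\frac{r\sigma_j+1/N}{r+1}$$
defines a point of $\mathcal T$. From $\tau_j\le1$ and $\gamma_j/\tau_j\le(1+1/r)\lambda_j$ we get $\gamma_jf(\tau_j)\le C_N\lambda_j$. Item 2 follows from (1) and (10).

For $\mathbf w\in\mathbb W(\alpha)$ we have $V^{\rm nc}(x_0,\mathbf w)\le V^*(x_0;\alpha)$. Choosing $\lambda$ optimal for $U(\alpha)$ and applying Lemma 12 proves item 3. ∎

**Proof of Proposition 7.** Split the horizon into consecutive intervals $\mathcal I$ of length $p$, the last possibly shorter. Write $H=H^{\rm d}+H^{\rm o}$, where $H^{\rm d}$ consists of the diagonal submatrices $H_{\mathcal{II}}$. Let $\lambda$ attain $U(\alpha)$, and let $\mathbf w\in\mathbb W(\alpha)$.

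At the start of $\mathcal I$, the policy knows the bounds on $\mathcal I$. It solves the multiplier problem for $H_{\mathcal{II}}$ with these bounds and applies the corresponding predictor from Theorem 9. The restriction of $\lambda$ to $\mathcal I$ is feasible for that problem. Summing over the intervals gives
$$|\mathbf v-H^{\rm d}\mathbf w|^2\le U(\alpha).$$

Number the intervals from zero with $b=\lceil\log_2(N/p)\rceil$ binary digits. Write $H^{\rm o}=\sum_{\ell=1}^bH^{(\ell)}$, assigning each block according to the most significant digit in which its row and column intervals differ. Each $H^{(\ell)}$ consists of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. The rows of each rectangle precede its columns, so it lies in a corner. Hence
$$|H^{(\ell)}\mathbf w|^2\le\sum_j\lambda_j|w_j|^2\le U(\alpha).$$
It follows that $|\mathbf v-H\mathbf w|^2\le(1+b)^2U(\alpha)$. Now apply (1), Lemma 12, and $V^{\rm nc}\le V^*$. ∎

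**Proof of Proposition 4.** The upper bounds follow from Propositions 6 and 7. For the lower bounds, let $\bar p=\max\{p,1\}$ and choose
$$T=\Big\lfloor\min\Big\{\frac N{2\bar p},\ e^{(\ln N)^{2/3}}\Big\}\Big\rfloor,\qquad d=\lceil\ln N\rceil,\qquad M=\Big\lfloor\frac N{2Td}\Big\rfloor.$$
Along any sequence with $N/\bar p\to\infty$, these integers tend to infinity and satisfy $T(p+dM)\le N$. Moreover,
$$\ln M\sim\ln N,\qquad L\sim\min\{\ln(2N/\bar p),(\ln N)^{2/3}\}.$$
Since $(\ln N)^{-2/3}=o((\ln N)^{-1/2})$, inequality (2) and Theorem 11 give
$$\frac1{\sqrt{\rho(N,p)}}\le(1+o(1))\Big(\frac\pi{\ln(2N/\bar p)}+\frac1{\sqrt{\pi\ln N}}\Big).$$
Under either hypothesis of item 1 the first term is negligible, which proves that item. The same inequality proves the lower bound in item 2 when $N/p$ exceeds an absolute constant. For the remaining values it follows from $\rho\ge1$. ∎

**Proof of Proposition 8.**

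**First step: prediction form.** Take $\delta=0$ for now, as Lemma 3 allows. Then $P_k=P_f$, $S_k=A^2$, and $A+K_k=A^{-1}$. Put $\beta_\ell=1/a_\ell$ and $\psi_{\ell k}=\sum_{j\ge k}\beta_\ell^{j-k}w_j$. The definition of $H$ and a scalar least squares calculation for each mode give
$$(H_k\mathbf w)_\ell=-\sqrt{2^{-\ell}(1-\beta_\ell^2)}\;\psi_{\ell k},\qquad V^{\rm nc}(0,\mathbf w)=\sum_\ell2^{-\ell}\beta_\ell^2\psi_{\ell0}^2.$$
With $\Phi_t(\mathbf w)=\sum_\ell2^{-\ell}\psi_{\ell t}^2$, summing a geometric series yields
$$|\Gamma_t\mathbf w|^2\le\Phi_t(\mathbf w),\qquad V^{\rm nc}(0,\mathbf w)\le\Phi_0(\mathbf w).\tag{11}$$

**Second step: the bounds.** Start with the interval $[0,T_n)$ at level $n$. Each interval at level $\ell\ge1$ has two children at level $\ell-1$. One is its first quarter. The other is its third or fourth quarter, chosen by an independent fair coin. Let $\mathcal S$ consist of the first stages of the $2^n$ intervals at level 0. Set $\alpha_j=1$ on $\mathcal S$ and $\alpha_j=\delta$ elsewhere.

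**Third step: known bounds.** Fix $\mathcal S$ and $t$, and list the points of $\mathcal S\cap[t,\infty)$ as $j_1<j_2<\cdots$. An interval at level $\ell$ contains $2^\ell$ points, and points in different such intervals are more than $T_\ell$ apart. For $i\ge2$, choosing $2^\ell<i\le2^{\ell+1}$ gives $j_i-t\ge pi^2/4$. Hence, for all $i\ge1$,
$$\beta_\ell^{j_i-t}\le\exp\big(-(i^2-1)/4^{\ell+1}\big).$$
For $\mathbf w$ supported on $\mathcal S$, the entry $(i,m)$ of the quadratic form $\Phi_t$ is therefore nonnegative and at most
$$e^{1/8}\sum_{\ell\ge1}2^{-\ell}\min\Big\{1,\frac{8\cdot4^\ell}{(i+m)^2}\Big\}\le\frac{21}{i+m}.$$
The last inequality follows by splitting the sum at $2^\ell=i+m$. Theorem 10 gives $\Phi_t(\mathbf w)\le21\pi|\mathbf w|^2$.

Apply Theorem 9 to $H$ with the columns outside $\mathcal S$ set to zero. By (1) and (11), a causal linear policy achieves $V\le42\pi|\mathbf w|^2$ for all $\mathbf w$ supported on $\mathcal S$. The worst-case cost of this fixed policy is continuous in $\delta$, and there are finitely many sets $\mathcal S$. For small enough $\delta>0$, all of them satisfy
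$$V^*(0;\alpha)\le43\pi\,2^n.\tag{12}$$

**Fourth step: limited preview.** Fix a policy with preview $p$, and let $\mathbf w$ be the indicator of $\mathcal S$. Dropping the state weight $\delta I$ only lowers the cost, so $V\ge|\mathbf v-H\mathbf w|^2$ with the quantities of the first step.

Consider an interval at level $\ell\ge1$ and condition on all coins except its own. Let $k$ be a stage in its first quarter. Since $p\le T_\ell/4$, the preview does not reach the third quarter, so $v_k$ does not depend on the remaining coin. That coin shifts $2^{\ell-1}$ pulses by $T_\ell/4$ stages. It therefore changes $\psi_{\ell k}$ by at least $c_12^{\ell-1}$, where $c_1=(1-e^{-1/4})/e$. Using $1-\beta_\ell^2\ge1/T_\ell$, the conditional mean square of $(v_k-H_k\mathbf w)_\ell$ is at least
$$\frac14\cdot\frac{2^{-\ell}}{T_\ell}\cdot c_1^24^{\ell-1}=\frac{c_1^22^\ell}{16T_\ell}.$$
Sum over the $T_\ell/4$ stages, the $2^{n-\ell}$ intervals, and the $n$ levels. Different levels use different components of the error, so no term is counted twice. We obtain $\mathbb EV\ge c_1^2n2^n/64$. Comparison with (12) completes the proof. ∎
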